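\documentclass[11pt]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\zo}{\{0,1\}}
\newcommand{\zon}{\zo^n}
\newcommand{\poly}{{\rm poly}}

\begin{document}
\title{A short proof for counting dependent strings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Let $C(\cdot)$ denote plain Kolmogorov complexity. For an $n$-bit string $x$, let $B_{x,\alpha}$ be the set of $n$-bit strings $y$ with $C(y \mid n) - C(y \mid x) \geq \alpha$. Using a two-source Kolmogorov extractor, Zimand proved that $|B_{x,\alpha}| \geq 2^{n-\alpha-O(1)} - n^8 2^{\alpha}$ when $n$ is large, $\alpha$ is computable from $n$, and $C(x) \geq \alpha + 8\log n$. We give a self-contained proof, consisting of one union bound and one count, of a stronger statement. For a constant $c$ and all natural numbers $n$ and $\alpha$:
\begin{itemize}
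\item If $C(x \mid n) \geq \alpha + c$, then $|B_{x,\alpha}| \geq 2^{n-\alpha-c}$. This is optimal up to a constant factor.
\item Under the same hypothesis, at least $2^{n-\alpha-c}$ strings $y$ of length $n$ satisfy both $C(y) \geq n$ and $C(y) - C(y \mid x) \geq \alpha$.
\end{itemize}
We also give short direct proofs of Zimand's upper bounds for covers and for mutually independent tuples.
\end{abstract}

\section{Introduction}

In algorithmic information theory, it is usually easy to show that few strings have a given regularity, because there are few short programs. Showing that many strings have it requires producing them, and the bookkeeping tends to cost $O(\log n)$ bits, that is, a polynomial factor in the count. This paper is about a basic problem in which that loss can be avoided by elementary means.

The problem is to count the strings about which a given $x \in \zon$ has at least $\alpha$ bits of information. Depending on whether the length is regarded as known, they form one of the sets
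\begin{align*}
A_{x,\alpha} &= \{y \in \zon \mid C(y) - C(y \mid x) \geq \alpha\},\\
B_{x,\alpha} &= \{y \in \zon \mid C(y \mid n) - C(y \mid x) \geq \alpha\}.
\end{align*}
Both have size $O(2^{n-\alpha})$. Zimand~\cite[Theorems 1 and 3]{zim:count} proved two lower bounds for large $n$:
\begin{align}
|A_{x,\alpha}| &\geq 2^{n-\alpha}/(2n^7) && \text{if } C(x) \geq \alpha + 7\log n, \label{e:A}\\
|B_{x,\alpha}| &\geq 2^{n-\alpha-O(1)} - n^8 2^{\alpha} && \text{if } C(x) \geq \alpha + 8\log n, \label{e:B}
\end{align}
the second one for $\alpha$ computable from $n$. Bound~(\ref{e:A}) comes from appending random bits to a prefix of a shortest program for $x$. Bound~(\ref{e:B}) is the main theorem of~\cite{zim:count}. It removes the polynomial loss, although it is informative only for $\alpha$ up to about $n/2 - 4\log n$.

We prove that $|B_{x,\alpha}| \geq 2^{n-\alpha-c}$ whenever $C(x \mid n) \geq \alpha + c$, where $c$ is a constant (Theorem~\ref{t:main}). No term is subtracted and $\alpha$ need not be computable. Both~(\ref{e:A}) and~(\ref{e:B}) follow. With other constants, the same argument counts the incompressible members of $A_{x,\alpha}$ under the same hypothesis (Theorem~\ref{t:incompressible}), which was posed as an open problem in~\cite{zim:count}. Section~\ref{s:mutual}, which is independent of these proofs, treats the two results that are derived from~(\ref{e:A}) in~\cite{zim:count}.

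The only earlier proof of~(\ref{e:B}) that we know is Zimand's, also outlined in the survey~\cite{zim:survey}. It takes a Kolmogorov extractor $E(x,y)$ for two sources with bounded dependency, and looks at the preimages of the most frequent value of $E(x,\cdot)$. That step is short, and the work lies in the extractor theorem, which is adapted from~\cite{zim:amplif}. There one obtains ``rainbow balanced'' tables from Chernoff bounds, shows that a complex input is not a bad column of the table, and then shows that a compressible output would give too short a description of one input from the other.

Our proof needs no extractor, no concentration inequality and no symmetry of information. We give each string $u$ a computable list of about $2^{n-m}$ strings, where $m = \alpha + O(1)$. A member of the list is described from $u$ by its position, so it suffices to show that the list of $x$ has many nearly incompressible members. We require only that \emph{any $2^m$ lists together cover more than half of $\zon$}. The compressible strings fill less than a quarter of $\zon$, so fewer than $2^m$ lists can be short of other strings. The owners of those lists can be enumerated, and therefore they have complexity at most $m + O(1)$. Hence $x$ is not one of them.

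The ingredients are known. Such a family of lists is a disperser, and Lemma~\ref{l:lists} is an easy case of the standard existence proof; see Sipser~\cite{sip} and Radhakrishnan and Ta-Shma~\cite{rad-tas}. Looking for complex strings among the neighbors of $x$ in an expanding graph is an idea used by Buhrman, Fortnow, Newman and Vereshchagin~\cite{bfnv}, and later in~\cite{zim:list,bch}. Describing a bad vertex by its rank in an enumeration, and letting the length of a description carry a parameter, are standard devices that appear, for example, in~\cite{zim:amplif,zim:list}. Our contribution is the observation that this covering property, for a single source, already gives the sharp count.

\section{Preliminaries}

We write $|x|$ for the length of a binary string $x$ and $|X|$ for the size of a set $X$. Logarithms are in base $2$, and $n$ and $\alpha$ are natural numbers. Fix an optimal universal machine (see~\cite{li-vit}). Then $C(y \mid v)$ is the length of a shortest program that prints $y$ when given $v$, and $C(y)$ is the same with no condition. All constants in our results depend only on this machine.

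We use the following immediate consequences of the definition.
\begin{itemize}
\item[(a)] Fewer than $2^k$ strings $y$ have $C(y \mid v) < k$, and they can be enumerated from $k$ and $v$. The same holds for $C(y)$.
\item[(b)] If a fixed algorithm prints $y$ on input $(p,v)$, then $C(y \mid v) \leq |p| + O(1)$, and likewise without $v$. In particular, there is an integer $c_U \geq 1$ such that $C(y)$ and $C(y \mid v)$ are always less than $|y| + c_U$.
\item[(c)] $C(y \mid n) - O(1) \leq C(y) \leq C(y \mid n) + 2\log n + O(1)$ for $n \geq 1$.
\end{itemize}

The next two notions come from~\cite{zim:count} and are needed only in Section~\ref{s:mutual}.

\begin{definition}
A set $B \subseteq \zon$ is an $\alpha$-cover if every $y \in \zon \setminus B$ lies in $A_{x,\alpha}$ for some $x \in B$.
\end{definition}

\begin{definition}
\label{d:mutual}
We call $(x_1, \ldots, x_t)$ mutually $\alpha$-independent if the concatenation of these strings, taken in any order, has complexity at least $\sum_i C(x_i) - \alpha$.
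\end{definition}

\section{Strings dependent with a given string}

A string $y$ in $A_{x,\alpha}$ or in $B_{x,\alpha}$ has $C(y \mid x) < n - \alpha + c_U$, so each of these sets has fewer than $2^{n-\alpha+c_U}$ elements. For the matching lower bound, we start with the lists described in the Introduction.

\begin{lemma}
\label{l:lists}
Let $1 \leq m \leq n$ and $Z = \zo^{n-m+1}$. There is a function $f : \zon \times Z \to \zon$ such that $|f(X \times Z)| > 2^{n-1}$ for every $X \subseteq \zon$ of size $2^m$.
\end{lemma}
\begin{proof}
Let $N = 2^n$ and choose $f$ uniformly at random. Fix $X, Y \subseteq \zon$ with $|X| = 2^m$ and $|Y| = N/2$. Since $|X \times Z| = 2N$, the probability that $f(X \times Z) \subseteq Y$ is $2^{-2N}$. There are fewer than $2^N \cdot 2^N$ such pairs $(X,Y)$, so some $f$ avoids all these events.\qed
\end{proof}

\begin{theorem}
\label{t:main}
There is a constant $c$ such that, for all $n$, all $\alpha$ and all $x \in \zon$ with $C(x \mid n) \geq \alpha + c$,
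\[
|B_{x,\alpha}| \geq 2^{n-\alpha-c}.
\]
\end{theorem}
\begin{proof}
For $1 \leq m \leq n$, let $f$ be the lexicographically first function as in Lemma~\ref{l:lists}. It can be computed from $n$ and $m$ by exhaustive search. Let $S_u = \{f(u,z) \mid z \in Z\}$. Given $u$, the string $f(u,z)$ is described by $z$ alone, because $|u|$ and $|z|$ reveal $n$ and $m$. So, for an integer constant $c_1 \geq 0$,
\begin{equation}
\label{e:member}
C(y \mid u) \leq n - m + c_1 \quad \text{for all } y \in S_u.
\end{equation}

The set $L = \{y \in \zon \mid C(y \mid n) < n-2\}$ has fewer than $2^{n-2}$ elements. Call $u \in \zon$ \emph{bad} if $|S_u \setminus L| \leq 2^{n-m-2}$. There are fewer than $2^m$ bad strings, since a set $X$ of $2^m$ bad strings would have
\[
|f(X \times Z)| \leq |L| + 2^m \cdot 2^{n-m-2} < 2^{n-1}.
\]
Given $n$ and $m$, we can enumerate the bad strings: enumerate $L$, and output $u$ once all but at most $2^{n-m-2}$ elements of $S_u$ have appeared. Given $n$, a bad string is thus described by its rank in this enumeration, written on exactly $m$ bits so that it also reveals $m$. So, for a constant $c_2 \geq c_U$,
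\begin{equation}
\label{e:bad}
C(u \mid n) \leq m + c_2 \quad \text{for all bad } u.
\end{equation}

The constants $c_1$ and $c_2$ do not depend on $n$ or $m$. Take $c = c_1 + c_2 + 4$ and $m = \alpha + c_1 + 2$. The hypothesis gives $m + c_2 < C(x \mid n) < n + c_2$. Hence $m \leq n$, and by~(\ref{e:bad}) the string $x$ is not bad. So $S_x \setminus L$ has more than $2^{n-m-2} \geq 2^{n-\alpha-c}$ elements. By~(\ref{e:member}), each of them satisfies
\[
C(y \mid n) - C(y \mid x) \geq (n-2) - (n-m+c_1) = \alpha,
\]
and therefore lies in $B_{x,\alpha}$.\qed
\end{proof}

\begin{corollary}
\label{c:both}
There is a constant $c'$ such that, for all sufficiently large $n$, all $\alpha$ and all $x \in \zon$ with $C(x) \geq \alpha + 3\log n$, both $A_{x,\alpha}$ and $B_{x,\alpha}$ have at least $2^{n-\alpha-c'}$ elements. In particular, (\ref{e:A}) and~(\ref{e:B}) hold.
\end{corollary}
\begin{proof}
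By fact~(c), $B_{x,\alpha+c_0} \subseteq A_{x,\alpha} \cap B_{x,\alpha}$ for an integer constant $c_0 \geq 0$, and $C(x \mid n) \geq \alpha + \log n - O(1)$. For large $n$ we can therefore apply Theorem~\ref{t:main} with $\alpha + c_0$ in place of $\alpha$.\qed
\end{proof}

This completes the proof of Zimand's theorem. The rest of the section gives two variations on it.

\begin{remark}
For~(\ref{e:B}) alone, the random choice and the exhaustive search can be replaced by a standard universal hash family in the sense of Carter and Wegman~\cite{car-weg}. Let $m \leq n/2$, identify $Z = \zo^{n-m}$ with the field of that size, and split $u$ into $v \in Z$ and $w \in \zo^m$. Let
\[
f(u,z) = \big(z,\ w \oplus (\text{the first $m$ bits of } v \cdot z)\big).
\]
Each $S_u$ has $2^{n-m}$ elements. Two of these sets are disjoint if they have the same $v$. Otherwise they share $2^{n-2m}$ elements, because $z \mapsto (v-v') \cdot z$ is a bijection. So any $2^m$ of them cover at least $2^n - \binom{2^m}{2} 2^{n-2m} > 2^{n-1}$ strings, and the proof of Theorem~\ref{t:main} applies. When $m = \alpha + c_1 + 2$ exceeds $n/2$, the right side of~(\ref{e:B}) is negative for large $n$.
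\end{remark}

Zimand asked for a lower bound on the size of $A_{x,\alpha,n} = \{y \in A_{x,\alpha} \mid C(y) \geq n\}$. The strings found above miss the threshold $n$ by at most a constant. To reach it, we use the well-known fact that incompressible strings have constant density, and we make the lists cover a larger fraction of $\zon$.

\begin{theorem}
\label{t:incompressible}
There is a constant $c$ such that $|A_{x,\alpha,n}| \geq 2^{n-\alpha-c}$ for all $n$, all $\alpha$ and all $x \in \zon$ with $C(x \mid n) \geq \alpha + c$.
\end{theorem}
\begin{proof}
Let $n > c_U$, $1 \leq m \leq n$, $N = 2^n$ and $\delta = 2^{-c_U-1}$. Fewer than $N$ strings have complexity below $n$, and they include all $2\delta N$ strings of length $n - c_U$. Hence $L = \{y \in \zon \mid C(y) < n\}$ has fewer than $(1-2\delta)N$ elements.

In the proof of Lemma~\ref{l:lists}, take $Z = \zo^{n-m+c_U+2}$ and $|Y| = (1-\delta)N$. Each event now has probability $(1-\delta)^{2N/\delta} \leq 2^{-2N}$. So there is an $f$ for which any $2^m$ of the sets $S_u$ cover more than $(1-\delta)N$ strings, and we take the first one. Call $u$ bad if $|S_u \setminus L| \leq \delta 2^{n-m}$. The sets of $2^m$ bad strings would cover at most $|L| + \delta N < (1-\delta)N$ strings, so there are fewer than $2^m$ bad strings. The descriptions used before give~(\ref{e:member}) and~(\ref{e:bad}), with new constants $c_1 \geq 0$ and $c_2 \geq c_U$.

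Take $c = c_1 + c_2 + c_U + 2$ and $m = \alpha + c_1 + 1$. The hypothesis gives $m + c_2 + c_U < C(x \mid n) < n + c_2$. So $n > m + c_U$, and $x$ is not bad. Thus $S_x \setminus L$ has more than $\delta 2^{n-m} \geq 2^{n-\alpha-c}$ elements $y$, each with $C(y) \geq n$ and $C(y \mid x) < n - \alpha$.\qed
\end{proof}

\section{Mutually independent strings}
\label{s:mutual}

In~\cite[Theorems 6 and 7]{zim:count}, bound~(\ref{e:A}) is used to find, for large $n$, an $\alpha$-cover of size $\poly(n) 2^{\alpha}$. The cover is then used to show that a mutually $\alpha$-independent tuple of $n$-bit strings has at most $\poly(n) 2^{\alpha}$ entries when $\alpha > 7\log n + 6$. Both bounds have direct proofs with better parameters. We classify strings by prefixes of their shortest programs, as Zimand does for pairwise independence.

\begin{theorem}
For all $n$ and $\alpha$, there is an $\alpha$-cover $B \subseteq \zon$ of size $O(2^{\alpha})$.
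\end{theorem}
\begin{proof}
A string $w$ can be recovered from any string $w10\cdots0$. So there is an integer constant $c \geq 0$ such that $C(y \mid w10\cdots0) \leq |q| + c$ whenever $wq$ is a program for $y$. Let $\beta = \alpha + c$. If $\beta \geq n$, take $B = \zon$. Otherwise, let $B$ consist of the strings $w10^{n-\beta-1}$ with $|w| = \beta$ and of the $n$-bit strings of complexity less than $\beta$. Then $|B| < 2^{\beta+1}$. Any $y \in \zon \setminus B$ has a shortest program $wq$ with $|w| = \beta$, and $C(y \mid w10^{n-\beta-1}) \leq |q| + c = C(y) - \alpha$.\qed
\end{proof}

For tuples, the point is that a sorted list is cheap to encode. The encoding below is of the kind used by Elias~\cite{eli}.

\begin{theorem}
\label{t:mutual}
For all sufficiently large $n$ and all $\alpha$, a mutually $\alpha$-independent tuple $(x_1, \ldots, x_t)$ of $n$-bit strings has $t \leq \alpha + 4n + O(1)$.
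\end{theorem}
\begin{proof}
Let $p_i$ be a shortest program for $x_i$. For large $n$ we have $2 \leq |p_i| < n + c_U$. The \emph{type} of $p_i$ is the pair formed by its length and its first two bits. Go through the types $(k,w)$, with $k \geq 2$ and $w \in \zo^2$, in lexicographic order. For each $i$ such that $p_i = wq$ has the current type, write $1q$. On passing to the next type, write $0$. Stop after the last program.

The result has at most $\sum_i (C(x_i) - 1) + 4(n + c_U)$ bits. A decoder that reads it from left to right always knows the current type, and hence knows $w$ and $|q|$. It can therefore recover the programs, run them, and print the concatenation of the $x_i$ in the order in which they were written. By Definition~\ref{d:mutual},
\[
\sum_i C(x_i) - \alpha \leq \sum_i C(x_i) - t + 4n + O(1),
\]
which is the claimed bound.\qed
\end{proof}

\section{Final remarks}

The sizes of $A_{x,\alpha}$, $B_{x,\alpha}$ and $A_{x,\alpha,n}$ are all $\Theta(2^{n-\alpha})$ as soon as $C(x \mid n)$ exceeds $\alpha$ by a suitable constant.

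Zimand also asked how tight the bound $\poly(n)2^{\alpha}$ for mutual independence is. Theorem~\ref{t:mutual} shows that the exponential dependence on $\alpha$ can be replaced by a linear one. Its proof relies on Definition~\ref{d:mutual} quantifying over all orders, as the definition in~\cite{zim:count} does.

We have not revisited the bounds for pairwise independence in~\cite{zim:count}. Their proofs are already short, and they use neither~(\ref{e:A}) nor~(\ref{e:B}).

\end{document}
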